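\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\qdim}{qdim}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
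\newtheorem{defn}[thm]{Definition}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title[Continuous controls under model uncertainty]{Continuous and neural network controls in non-concave stochastic optimal control under model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Robust stochastic control problems in finite discrete time are often solved by representing the action at each date by a neural network. We show that for non-concave objectives this can lose a fixed amount of worst-case value, however large the networks are. We consider bounded continuous objectives, actions in compact boxes, and continuous compact-valued sets of one-step priors on a closed subset of $\R^d$. Controls that switch at each date between $K$ continuous feedback rules, or $K$ ReLU networks, are nearly optimal for every objective if and only if, quasi-surely and in every period but the last, the one-step priors are carried by a common set of topological dimension less than $K$. Hence one network per date suffices for dominated priors and for Lipschitz parametric families of atomless laws. Wasserstein balls of positive radius on a state space with interior points require exactly $d+1$, for every horizon $T\geq2$ and every action dimension.

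For Wasserstein balls of small radius $\eps$ around Lipschitz kernels with densities bounded above and below on a cube, we find for each $K\leq d$ the exact order of the largest loss over objectives that are uniformly bounded and uniformly H\"older in the path. For the $1$-Wasserstein distance and H\"older exponent one it is $\eps^{K^2/(K^2+K+1)}$, which exceeds the $O(\eps)$ cost of model uncertainty itself. In a two-period hedging example with a prospect theory loss, we compute the loss of the best continuous hedge to leading order.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an agent observes a random environment at finitely many dates, acts after each observation, and receives a payoff at maturity. If she does not know the law of the environment, she may follow \cite{GS} and maximize her smallest expected payoff over a set of priors. When this set is built from one-step sets of transition laws, as in \cite{BN}, the problem can be approached by dynamic programming. This was done for concave utilities in \cite{Nutz} and, under various additional hypotheses, for non-concave ones in \cite{BC,CF,NSik}.

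Neufeld and Sester \cite{NS} developed a framework for the non-concave case that covers Wasserstein balls around path-dependent kernels as well as parametric families. They proved a dynamic programming principle and showed that balls of radius $\eps$ lower the value by $O(\eps^\alpha)$ if the objective is $\alpha$-H\"older continuous. To compute a control, they represent the action at each date by a neural network that is fed with the observed path and the earlier actions. Related network methods appear in \cite{BGTW,CJ,LSS,NSY}.

This leaves open whether such a control can be nearly optimal at all. Under a single prior it can, by Lusin's theorem. For concave objectives it also can, since good actions may be averaged. In the setting of \cite{NS} neither argument applies. The optimal action may jump, a continuous control must then pass through poor actions, and the worst-case prior may put mass exactly on the thin set where this happens.

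In this paper we settle the question. We allow the agent to switch at each date between $K$ continuous feedback rules, which we call \emph{heads}. The controls produced by the algorithms of \cite{NS} have one head. We work with bounded continuous objectives, fixed boxes of actions, and continuous compact-valued sets of priors.

Our first main result, Theorem~\ref{thm:main}, states that $K$ heads are enough for all objectives if and only if, quasi-surely and in every period but the last, the one-step priors are carried by a set of topological dimension less than $K$. In that case the heads and the switching rule can be built from ReLU networks. The criterion separates the two standard models of ambiguity. Wasserstein balls of positive radius on a $d$-dimensional state space require exactly $d+1$ heads (Theorem~\ref{thm:wass}). Lipschitz parametric families of atomless laws require only one, even if they are non-dominated (Theorem~\ref{thm:param}).

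Our second main result, Theorem~\ref{thm:rates}, measures what is lost with $K\leq d$ heads. It concerns $q$-Wasserstein balls around Lipschitz kernels with densities bounded above and below on a cube, and gives the exact order of the largest loss over a unit ball of objectives that are $\alpha$-H\"older in the path. For $\alpha=1$ and $q\in\{1,2\}$ the orders are as follows.
\[
\begin{array}{c|cccc}
 & K=1 & K=2 & K=3 & K\geq4\\ \hline
\rule{0pt}{13pt} q=1 & \eps^{1/3} & \eps^{4/7} & \eps^{9/13} & \eps^{K^2/(K^2+K+1)}\\
q=2 & \eps^{2/5} & \eps^{3/4} & \eps\,|\log\eps|^{1/2} & \eps
\end{array}
\]

The effect is also present in individual problems. For the same ambiguity sets and $\alpha>q/(q+1)$, Theorem~\ref{thm:switch} shows that all continuous controls lose at least $c\,\eps^{q/(q+1)}$ if the optimal action of the reference model jumps across suboptimal actions. For small $\eps$, each of them then has a worse \emph{worst-case} performance than the dynamic programming control of the reference model, which ignores the uncertainty. We exhibit this in a two-period instance of the hedging problem of \cite{NS}, where we also find the constant.

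Section~\ref{sec:setting} describes the setting, and Section~\ref{sec:main} contains the dimension criterion. Section~\ref{sec:amb} applies it to concrete ambiguity sets, and Section~\ref{sec:rates} gives the quantitative results. Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:hedge} treats the hedging problem. All proofs are collected in Section~\ref{sec:proofs}.

\section{Setting}\label{sec:setting}

Fix a horizon $T\geq2$ and a non-empty closed set $X\subseteq\R^d$. Let $\Omega^t:=X^t$, where $\Omega^0$ is a singleton, and write $\omega^t=(\omega_1,\dots,\omega_t)$. The set $\mathcal M_1(X)$ of Borel probability measures carries the weak topology, and $\|\cdot\|$ is the Euclidean norm. The following assumption holds throughout.

\begin{asu}\label{asu:basic}
For $t=0,\dots,T-1$:
\begin{itemize}
\item[(i)] the action set $\cA_t\subset\R^{m_t}$, $m_t\geq1$, is a product of compact intervals of positive length;
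\item[(ii)] the correspondence $\cP_t:\Omega^t\twoheadrightarrow\mathcal M_1(X)$ is continuous, with non-empty compact values.
\end{itemize}
\end{asu}

Put $\cA^t:=\cA_0\times\dots\times\cA_{t-1}$ and $a^t=(a_0,\dots,a_{t-1})$. A \emph{control} $\ab=(a_t)_{t<T}$ consists of Borel maps $a_t:\Omega^t\to\cA_t$. Let $\mathfrak P$ be the set of all $\PP_0\otimes\dots\otimes\PP_{T-1}$ with Borel kernels $\PP_t(\cdot)\in\cP_t(\cdot)$. For Borel $B\subseteq\Omega^t$ put
\[
\capa(B):=\sup_{\PP\in\mathfrak P}\PP(\omega^t\in B).
\]
An \emph{objective} is a bounded continuous function $\Psi:\Omega^T\times\cA^T\to\R$. We set
\[
v(\ab):=\inf_{\PP\in\mathfrak P}\E_\PP\big[\Psi(\omega^T,a^T)\big],\qquad \cV:=\sup_{\ab}v(\ab).
\]
For constant action boxes this includes the case $p=0$ of \cite[Section~2]{NS}.

Starting from $\Psi_T:=\Psi$, define backwards
\begin{equation}\label{eq:DP}
\begin{split}
J_t(\omega^t,a^{t+1})&:=\inf_{\QQ\in\cP_t(\omega^t)}\int\Psi_{t+1}\big((\omega^t,x),a^{t+1}\big)\,\QQ(\mathrm dx),\\
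\Psi_t(\omega^t,a^t)&:=\sup_{a\in\cA_t}J_t\big(\omega^t,(a^t,a)\big).
\end{split}
\end{equation}
We call $r_t(\omega^t,a^{t+1}):=\Psi_t(\omega^t,a^t)-J_t(\omega^t,a^{t+1})\geq0$ the \emph{regret} at time $t$.

\begin{defn}
Let $K\in\N$. A control has \emph{$K$ heads} if for $t=1,\dots,T-1$ there are continuous maps $f_t^1,\dots,f_t^K:\Omega^t\times\cA^t\to\cA_t$ such that, along every path,
\[
a_t\in\big\{f_t^1(\omega^t,a^t),\dots,f_t^K(\omega^t,a^t)\big\}.
\]
It is a \emph{network control with $K$ heads} if the $f^j_t$ are ReLU networks and $a_t=f_t^j(\omega^t,a^t)$ for the smallest $j$ that maximizes a score $s_t^j(\omega^t,a^t)$, where the $s_t^j$ are real-valued ReLU networks. We denote the suprema of $v$ over these two classes by $\cV_K$ and $\cV_K^\NN$.
\end{defn}

There is no bound on the size of the networks. Clearly $\cV_K^\NN\leq\cV_K\leq\cV$, and the controls with one head are exactly those that are continuous in the path. Our negative results concern $\cV_K$. They therefore apply to every continuous parametrization and every Borel switching rule.

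\section{Approximation of optimal controls}\label{sec:main}

We write $\dim$ for the topological (covering) dimension; see \cite{HW}. A non-empty set $Y\subseteq\R^d$ has dimension $0$ if and only if it has a base of relatively clopen sets. Always $\dim Y\leq d$, with equality if and only if $Y$ has interior points.

\begin{defn}
The \emph{quasi-sure dimension} of a non-empty set $\cQ\subseteq\mathcal M_1(X)$ is
\[
\qdim\cQ:=\min\big\{\dim Y\,:\,Y\subseteq X\text{ Borel},\ \QQ(Y)=1\text{ for all }\QQ\in\cQ\big\}.
\]
\end{defn}

The set $Y$ need not be closed. For instance, a single measure has quasi-sure dimension zero, whatever its support.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asu:basic} hold and let $K\in\N$. The sets
\[
N_t:=\{\omega^t\in\Omega^t:\qdim\cP_t(\omega^t)\geq K\}
\]
are Borel, and the following are equivalent.
\begin{itemize}
\item[(a)] $\capa(N_t)=0$ for $t=0,\dots,T-2$.
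\item[(b)] $\cV_K^\NN=\cV$ for every objective.
\item[(c)] $\cV_K=\cV$ for every Lipschitz continuous objective.
\end{itemize}
In particular, $\cV_{d+1}^\NN=\cV$ always holds.
\end{thm}

\begin{rem}
The set $\cP_{T-1}$ plays no role in (a) because no action follows the last observation. The number of heads depends neither on the $m_t$ nor on the dimension $d(T-1)$ of the space of observed paths. For the latter we use that the heads receive the earlier actions as inputs, as they do in \cite{NS}: a small perturbation of the last action can record a discretization of the past.
\end{rem}

For comparison, we record the consequence of the classical partition of unity argument in the concave case.

\begin{prop}\label{prop:concave}
If $\Psi(\omega^T,\cdot)$ is concave for every $\omega^T$, then $\cV_1^\NN=\cV$.
\end{prop}

\section{Modeling ambiguity}\label{sec:amb}

Conditions under which the following ambiguity sets satisfy Assumption~\ref{asu:basic}(ii) are given in \cite[Section~4]{NS}.

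\subsection{Ambiguity with respect to the Wasserstein distance}
For $q\in[1,\infty)$ and $\mu\in\mathcal M_1(X)$ with finite $q$-th moment, let $\cB_\eps^{(q)}(\mu)\subseteq\mathcal M_1(X)$ be the closed ball of radius $\eps$ around $\mu$ in the $q$-Wasserstein distance $d_{W_q}$.

\begin{thm}\label{thm:wass}
Suppose that, for some $t\leq T-2$ and all $\omega^t$ in a Borel set of positive capacity, $\cP_t(\omega^t)$ contains a Wasserstein ball of positive radius. Then the statements of Theorem~\ref{thm:main} hold if and only if $K\geq\dim X+1$.
\end{thm}

Thus, if $X$ has interior points, there is a Lipschitz objective for which all controls with at most $d$ heads stay a fixed distance below the value. This includes every admissible control that Algorithms~1 and~2 of \cite{NS} can return.

\subsection{Ambiguity in dominated and parametric models}

\begin{thm}\label{thm:param}
We have $\qdim\cQ=0$ in each of the following cases.
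\begin{itemize}
\item[(i)] $\cQ$ is dominated by a probability measure.
\item[(ii)] $\cQ=\{\PP_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact subset of a Euclidean space, $\theta\mapsto\PP_\theta$ is Lipschitz for $d_{W_1}$, and each $\PP_\theta$ is atomless.
\end{itemize}
Hence $\cV_1^\NN=\cV$ for every objective if each $\cP_t(\omega^t)$, $t\leq T-2$, is of one of these types.
\end{thm}

\begin{rem}
Case (ii) contains non-dominated sets, such as the translates of the uniform law on a circle by the vectors of a disc. Atoms cannot be allowed: for $X=\R^d$, the Dirac measures on a $k$-dimensional cube have quasi-sure dimension $k$. The Gaussian families of \cite[Section~4.2]{NS} show both behaviours. They are dominated if all variances in the parameter ball are positive. They have quasi-sure dimension $d$ if the ball contains the zero variance vector together with an open set of means.
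\end{rem}

\section{Bounding the loss under Wasserstein uncertainty}\label{sec:rates}

Fix $q\in[1,\infty)$, $\alpha\in(0,1]$ and $\Lambda\geq1$. Lipschitz continuity on $\Omega^t$ refers to the metric $\sum_i\|\omega_i-\widetilde\omega_i\|$.

\begin{asu}\label{asu:W}
The set $X\subset\R^d$ is a compact $d$-dimensional cube, $\eps>0$, and there are reference kernels $\widehat\PP_t:\Omega^t\to\mathcal M_1(X)$, $t=0,\dots,T-1$, such that:
\begin{itemize}
\item[(i)] $\widehat\PP_t$ is $\Lambda$-Lipschitz for $d_{W_1}$;
\item[(ii)] for $t\leq T-2$, each $\widehat\PP_t(\omega^t)$ has a Lebesgue density with values in $[1/\Lambda,\Lambda]$;
\item[(iii)] $\cB^{(q)}_{\eps}\big(\widehat\PP_t(\omega^t)\big)\subseteq\cP_t(\omega^t)\subseteq\cB^{(q)}_{\Lambda\eps}\big(\widehat\PP_t(\omega^t)\big)$ for all $t$ and $\omega^t$.
\end{itemize}
\end{asu}

Condition (iii) allows path-dependent radii of comparable size. For $\Lambda\geq3$ it also allows balls of radius $2\eps$ around estimates, possibly discrete, that lie within distance $\eps$ of $\widehat\PP_t(\omega^t)$. We put $\widehat\PP:=\widehat\PP_0\otimes\dots\otimes\widehat\PP_{T-1}$. The quantities of Section~\ref{sec:setting} for the singletons $\{\widehat\PP_t(\omega^t)\}$ are denoted by $\widehat J_t,\widehat\Psi_t,\widehat r_t,\widehat\cV$.

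\subsection{The largest loss}
Let $\mathcal H^\alpha$ be the set of objectives with values in $[-1,0]$ such that
\begin{equation}\label{eq:holder}
|\Psi(\omega^T,a^T)-\Psi(\widetilde\omega^T,a^T)|\leq\sum_{i=1}^T\|\omega_i-\widetilde\omega_i\|^\alpha\qquad\text{for all }\omega^T,\widetilde\omega^T,a^T.
\end{equation}
For $k\geq0$ put $\beta_k:=qk/(q+k)$, and define
\[
\Gamma_K(\eps):=
\begin{cases}
\eps^{\alpha\beta_K/(\alpha+\beta_K-\beta_{K-1})}&\text{if }\beta_{K-1}<\alpha,\\
\eps^\alpha|\log\eps|^{1-\alpha/q}&\text{if }\beta_{K-1}=\alpha,\\
\eps^\alpha&\text{if }\beta_{K-1}>\alpha.
\end{cases}
\]

\begin{thm}\label{thm:rates}
There are $c,C,\eps_0>0$, depending only on $X,T,q,\alpha,\Lambda$, with the following property. If Assumption~\ref{asu:W} holds with $\eps\leq\eps_0$ and if $1\leq K\leq d$, then
\[
c\,\Gamma_K(\eps)\leq\sup_{\Psi\in\mathcal H^\alpha}\big(\cV-\cV_K\big)\leq\sup_{\Psi\in\mathcal H^\alpha}\big(\cV-\cV_K^\NN\big)\leq C\,\Gamma_K(\eps).
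\]
\end{thm}

\begin{rem}
The cost of uncertainty $\widehat\cV-\cV$ is $O(\eps^\alpha)$; see \cite[Theorem~5.1]{NS} or Lemma~\ref{lem:ref}. The largest loss with $K\leq d$ heads is of that order if and only if $\beta_{K-1}>\alpha$. For $\alpha=1$, this never happens when $q=1$, and it happens from four heads on when $q=2$.

The class $\mathcal H^\alpha$ imposes no uniform modulus of continuity in the actions. The objectives used for the lower bound are Lipschitz in the actions, but they and their Lipschitz constants depend on $\eps$. The next result concerns a fixed objective.
\end{rem}

\subsection{The loss in a fixed problem}

\begin{defn}
A continuous function $g:X\times\cA_t\to[0,\infty)$ has a \emph{switch} if there are a compact convex set $B\subseteq X$ with interior points, points $x_\pm\in B$, and a continuous $\psi:\cA_t\to\R$ such that $g>0$ on
\[
\big(B\times\{\psi=0\}\big)\ \cup\ \big(\{x_+\}\times\{\psi\leq0\}\big)\ \cup\ \big(\{x_-\}\times\{\psi\geq0\}\big).
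\]
\end{defn}

If $g$ is a regret, this says that the optimal actions at $x_+$ and $x_-$ are separated by actions that are optimal nowhere in $B$. It holds, for example, if the optimal actions at some point $x_0$ form a finite set, two of whose elements $a_+\neq a_-$ are limits of unique optimal actions at points tending to $x_0$. Indeed, take $\psi(a)=\eta-\|a-a_+\|$ with $\eta$ small, and for $B$ a small neighbourhood of $x_0$.

\begin{thm}\label{thm:switch}
Fix $X$ and the reference kernels, and let $\Psi$ satisfy \eqref{eq:holder} up to a constant factor, with $\alpha>q/(q+1)$. Suppose that there are $t\in\{0,\dots,T-2\}$ and a Borel set $M\subseteq\Omega^t$ with $\widehat\PP(\omega^t\in M)>0$ such that
\begin{equation}\label{eq:section}
(x,a)\mapsto\widehat r_{t+1}\big((\omega^t,x),(a^{t+1},a)\big)
\end{equation}
has a switch whenever $\omega^t\in M$ and $\widehat r_s(\omega^s,a^{s+1})=0$ for all $s\leq t$. Let $\widehat\ab$ be a control along which all $\widehat r_s$ vanish on every path. Then there are $c,C,\eps_0>0$ such that, under Assumption~\ref{asu:W} with $\eps\leq\eps_0$,
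\[
\cV-\cV_1\geq c\,\eps^{q/(q+1)},\qquad\cV-v(\widehat\ab)\leq C\eps^\alpha,\qquad\text{and}\qquad \cV_1<v(\widehat\ab).
\]
\end{thm}

\section{Comparison to existing literature and contributions}\label{sec:lit}

The closest work is \cite{NS}, from which we take the framework, the recursion \eqref{eq:DP}, the form of the feedback rules and the hedging problem. Lemmas~\ref{lem:DP} and~\ref{lem:ref} are variants of its Theorems~3.1 and~5.1. That paper does not claim that its algorithms converge.

Under a single prior, near-optimality of network strategies is proved in \cite{BGTW}. Under model uncertainty, \cite{NSY} approximates strategies with a prescribed Lipschitz constant, and \cite{CJ} approximates the risk of a fixed policy. Ceylan and Pr\"omel \cite{CP} obtain approximation theorems that are uniform over certain families of measures, by way of Orlicz spaces. Theorem~\ref{thm:main} compares network controls with all Borel controls and gives a condition that is both necessary and sufficient. We know of no earlier result of this kind.

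Wang and Blanchet \cite{WB} show that Wasserstein ambiguity regularizes value functions. Our results show that the same ambiguity obstructs the approximation of optimal controls. The sensitivity results of \cite{BDOW,BW} expand robust values to first order in the radius. Theorem~\ref{thm:switch} shows that, in the presence of a switch, the value over continuous controls has no such expansion.

Finite adaptability \cite{BeC,KMM} restricts a robust decision to $K$ \emph{constant} values, and there $K$ must in general tend to infinity. Topological obstructions to continuous feedback are classical \cite{Br}, and so is the idea of counting the continuous rules needed for a task \cite{Fa}. For uniform approximation, the number of parallel branches of a model is related to covering dimension in \cite[Section~8.3]{BF}. In our problem errors are weighted by the priors, and this leads to the quasi-sure dimension. The role of exceptional sets of integer codimension resembles the approximation theory of Sobolev maps \cite{Be}.

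For compact $X$, quasi-sure dimension zero is the small boundary property of Lindenstrauss and Weiss \cite{LW}, as formulated for sets of measures by Elliott and Niu \cite{EN}. Describing dimension by coloured covers goes back to Ostrand \cite{Os}. The fact about fibres in Lemma~\ref{lem:alt} is a classical consequence of Lebesgue's covering theorem, and the shifted grids in the first round of Lemma~\ref{lem:paint} are standard. The exponents of Theorem~\ref{thm:rates} come from reusing the same $K$ colours at all finer scales, and from showing that this cannot be improved.

Our results concern what deterministic controls can achieve. We do not bound the size of the networks, analyse their training, or treat randomized controls.

\section{Application: hedging with an asymmetric loss function}\label{sec:hedge}

We consider a two-period instance of the hedging problem in \cite[Section~7]{NS}. Let $T=2$ and $X=[-\bar x,\bar x]$ with $0<\bar x<1$. The asset prices are $S_0=1$, $S_1=1+\omega_1$ and $S_2=S_1(1+\omega_2)$. The seller of an at-the-money call chooses an initial capital $d_0$ and positions $\Delta_0,\Delta_1$. Her objective is
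\[
\Psi=-U\big(d_0+\Delta_0(S_1-S_0)+\Delta_1(S_2-S_1)-(S_2-1)^+\big),\qquad U(y):=(y^+)^{\mathfrak a}+\mathfrak b\,(y^-)^{\mathfrak a},
\]
where $\mathfrak a\in(1/2,1)$ and $\mathfrak b\geq1$. This includes the estimates $\mathfrak a=0.88$ and $\mathfrak b=2.25$ of \cite{TK}.

Let $\widehat\PP_0$ have a continuous positive density $\rho$ on $X$. In the second period we take a binomial kernel with momentum,
\[
\widehat\PP_1(x):=p(x)\delta_u+(1-p(x))\delta_{-u},
\]
where $0<u\leq\bar x$, the map $p:X\to(0,1)$ is Lipschitz, and $p(x)-1/2$ has the sign of $x$. Let $\cP_t:=\cB_\eps^{(1)}(\widehat\PP_t)$. Assumption~\ref{asu:basic}(ii) holds by \cite[Theorem~4.1]{NS}. The actions are $a_0=(d_0,\Delta_0)\in[-\overline B,\overline B]\times[-1,1]$ and $a_1=\Delta_1\in[-\overline A,\overline A]$, where
\[
0<\overline B<\frac u2,\qquad\overline A\geq1+\frac{5\bar x}{(1-\bar x)u}.
\]
Thus the capital does not suffice to replicate the call when $S_1=1$, and the limit on $\Delta_1$ does not bind in the reference model.

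\begin{prop}\label{prop:hedge}
Let $d_0^*$ be the largest value of $d_0$ among the maximizers of $\widehat J_0$. Then
\[
\lim_{\eps\downarrow0}\frac{\cV-\cV_1}{\sqrt\eps}=2\sqrt{\rho(0)}\;\mathfrak b\,\big(1-2^{\mathfrak a-1}\big)\Big(\frac u2-d_0^*\Big)^{\mathfrak a}>0 .
\]
In contrast, $\widehat\cV-\cV=O(\eps^{\mathfrak a})$, and $\cV_2^\NN=\cV$ for every $\eps>0$.
\end{prop}

The mechanism is simple. In the reference model it is optimal to cancel the hedging error in the more likely state. As $\omega_1$ changes sign, the optimal position therefore jumps from one side of the replicating delta to the other. A continuous hedge must cross that delta, which at $\omega_1=0$ is the worst position between the two optima. The example is stylized, and we make no claim about the size of the effect in the experiments of \cite{NS}.

\section{Proofs}\label{sec:proofs}

Once a control is fixed, we regard $\Psi_t$, $J_t$ and $r_t$ as random variables by evaluating them along it.

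\subsection{Proofs of Section~\ref{sec:main}}

We begin with three consequences of Assumption~\ref{asu:basic}.

\begin{lem}\label{lem:DP}
The functions $J_t$, $\Psi_t$ and $r_t$ are bounded and continuous, and $r_t\leq\sup\Psi-\inf\Psi$. There is a control along which all $r_t$ vanish. Moreover $\cV=\Psi_0$, and every control satisfies
\[
\cV-v(\ab)\leq\sup_{\PP\in\mathfrak P}\sum_{t=0}^{T-1}\E_\PP[r_t].
\]
\end{lem}

\begin{proof}
If $\Psi_{t+1}$ is bounded and continuous, the integral in \eqref{eq:DP} is jointly continuous in $(\omega^t,a^{t+1},\QQ)$. Berge's theorem and the measurable maximum theorem \cite[Theorems~17.31 and~18.19]{AB} give the continuity of $J_t$ and $\Psi_t$, together with Borel optimizers in both lines of \eqref{eq:DP}. All these functions take values between $\inf\Psi$ and $\sup\Psi$. For every control and every $\PP\in\mathfrak P$,
\[
\E_\PP[\Psi_{t+1}]\geq\E_\PP[J_t]=\E_\PP[\Psi_t]-\E_\PP[r_t],
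\]
with equality if $\PP$ is built from the minimizing kernels. Summation gives $\Psi_0-\sup_\PP\sum_t\E_\PP[r_t]\leq v(\ab)\leq\Psi_0$. The maximizing actions define a control without regret, so $\cV=\Psi_0$.
\end{proof}

\begin{lem}\label{lem:cap}
If closed sets $F_n\subseteq\Omega^t$ decrease to $F$, then $\capa(F_n)\downarrow\capa(F)$. In particular, $\capa(\|\omega^t\|\geq n)\to0$.
\end{lem}

\begin{proof}
For bounded upper semicontinuous $g$ on $\Omega^{s+1}$, the map $(\omega^s,\QQ)\mapsto\int g(\omega^s,x)\,\QQ(\mathrm dx)$ is upper semicontinuous. Its maximum $\mathcal E_sg(\omega^s)$ over $\cP_s(\omega^s)$ is upper semicontinuous and is attained by a Borel kernel \cite[Proposition~D.5]{HL}. Hence $\capa(F)=\mathcal E_0\cdots\mathcal E_{t-1}\mathbf 1_F$ for closed $F$. Maxima over a compact set commute with decreasing limits of upper semicontinuous functions. So each $\mathcal E_s$ commutes with such limits.
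\end{proof}

\begin{lem}\label{lem:response}
Let $\ab$ have $K$ heads, let $t\leq T-2$ and $\PP\in\mathfrak P$, and let $g:\Omega^{t+1}\times\cA^{t+2}\to\R$ be bounded and continuous. There is $\PP'\in\mathfrak P$ under which $\omega^t$ has the same law as under $\PP$ and
\[
\E_{\PP'}[g]\geq\E_\PP\Big[\max_{\QQ\in\cP_t(\omega^t)}\int\min_{j}g\Big((\omega^t,x),\big(a^{t+1},f^j_{t+1}((\omega^t,x),a^{t+1})\big)\Big)\,\QQ(\mathrm dx)\Big].
\]
\end{lem}

\begin{proof}
The integral is continuous in $(\omega^t,a^{t+1},\QQ)$, so it has a Borel maximizer $\QQ^*(\omega^t,a^{t+1})$. Along $\ab$ this is a Borel function of $\omega^t$. Use it in place of the kernel $\PP_t$.
\end{proof}

Next we express the quasi-sure dimension in finite terms. A \emph{$K$-system} $\cC$ is a finite, possibly empty, indexed family of non-empty compact subsets of $X$, called \emph{cells}. Each cell has a colour in $\{1,\dots,K\}$, and different cells of the same colour are disjoint. In each cell $E$ we mark a point $z_E$. The \emph{mesh} of $\cC$ is the largest diameter of a cell. We put
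\[
D_\cC(x):=\min\{\diam E:x\in E\in\cC\}\quad(\min\emptyset=\infty),\qquad Z(\cC):=\overline{\{x\in X: D_\cC(x)=\infty\}}.
\]
We use the following facts about separable metric spaces \cite[Chapters~III--V]{HW}. The \emph{multiplicity} of a cover is the largest number of its members with a common point.
\begin{itemize}
\item[(D1)] A space of dimension less than $K$ is a union of $K$ subspaces of dimension at most $0$.
\item[(D2)] A countable union of closed subspaces of dimension less than $K$ has dimension less than $K$.
\item[(D3)] A compact space has dimension less than $K$ if and only if it has finite open (equivalently, closed) covers of multiplicity at most $K$ by arbitrarily small sets.
\item[(D4)] In a finite open cover of a $K$-dimensional cube with multiplicity at most $K$, some member meets two opposite faces (Lebesgue's covering theorem).
\end{itemize}

\begin{lem}\label{lem:dim}
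Let $\cQ\subseteq\mathcal M_1(X)$ be non-empty and compact. Then $\qdim\cQ<K$ if and only if for every $h>0$ there is a $K$-system $\cC$ of mesh at most $h$ with $\sup_{\QQ\in\cQ}\QQ(Z(\cC))<h$.
\end{lem}

\begin{proof}
Suppose that $Y$ carries $\cQ$ and $\dim Y<K$. By (D1), $Y=Y_1\cup\dots\cup Y_K$ with $\dim Y_j\leq0$. Each $Y_j$ has a countable partition into relatively clopen sets $Y_{j,i}$ of diameter at most $h/3$. The sets
\[
U_{j,i}:=\big\{x\in X:\dist(x,Y_{j,i})<\min\{h/3,\dist(x,Y_j\setminus Y_{j,i})\}\big\}
\]
are open in $X$, contain $Y_{j,i}$, have diameter at most $h$, and are pairwise disjoint for fixed $j$. Let $\cC_n$ consist of the non-empty sets $\{x\in X:\dist(x,X\setminus U_{j,i})\geq1/n\}$, $i\leq n$, with colour $j$. The closed sets $Z(\cC_n)$ decrease to a set disjoint from $Y$. Since $\cQ$ is compact and $\QQ\mapsto\QQ(Z(\cC_n))$ is upper semicontinuous, $\sup_{\QQ}\QQ(Z(\cC_n))\to0$.

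Conversely, let $\cC_n$ correspond to $h=2^{-n}$. The compact sets $Y_m:=\bigcap_{n\geq m}\bigcup_{E\in\cC_n}E$ have dimension less than $K$ by (D3). So does their union, by (D2). This union carries every $\QQ\in\cQ$ by the Borel--Cantelli lemma.
\end{proof}

We now turn systems into controls. A \emph{$K$-tree} of depth $n$ has the root $\emptyset$ and attaches a $K$-system $\cC_\nu$ to each node $\nu$ of depth less than $n$. The children of $\nu$ are the nodes $(\nu,E)$, $E\in\cC_\nu$. A node $\nu=(E_1,\dots,E_t)$ has the marked path $z^\nu:=(z_{E_1},\dots,z_{E_t})$.

For $\tau>0$, a \emph{$\tau$-tracking} of the tree is a sequence of Borel maps $\nu_t$ from $\Omega^t$ to the nodes of depth $t$ and a cemetery state $\dagger$, with $\nu_0=\emptyset$ and the following property. If $\nu_{t-1}=\dagger$, or if $\omega_t$ lies in no cell of $\cC_{\nu_{t-1}}$, then $\nu_t=\dagger$. Otherwise $\nu_t=(\nu_{t-1},E)$ for a cell $E$ with
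\begin{equation}\label{eq:track}
\|\omega_t-z_E\|\leq D_{\cC_{\nu_{t-1}}}(\omega_t)+\tau .
\end{equation}

\begin{lem}\label{lem:net}
For every $K$-tree of depth $T-1$ and every $\tau>0$ there are a $\tau$-tracking and a network control with $K$ heads such that $r_0=0$ and
\[
r_t\big(z^{\nu_t},a^{t+1}\big)\leq\tau\quad\text{on }\{\nu_t\neq\dagger\},\qquad t=1,\dots,T-1.
\]
\end{lem}

\begin{proof}
Let $a_\emptyset$ maximize $J_0$. By induction on $t$, assign to each node $\nu$ of depth $t$ an action $a_\nu\in\cA_t$ whose regret at $z^\nu$, given the actions of the ancestors of $\nu$, is at most $\tau$. As $r_t$ is continuous and $\cA_t$ has no isolated points, there are infinitely many choices. So we can give different actions to different nodes of the same depth.

Fix $t\geq1$ and consider the finitely many compact sets $\{a_\nu\}\times E$, where $(\nu,E)$ has depth $t$. Those of one colour are pairwise disjoint. Choose $\sigma\in(0,\tau]$ so small that their $\sigma$-neighbourhoods are still disjoint within each colour, and that different $a_\nu$ are more than $\sigma$ apart. Let $\chi_{\nu,E}$ be a ReLU network with values in $[0,1]$ that equals $1$ on $\{a_\nu\}\times E$ and vanishes outside the $\sigma$-neighbourhood of this set. A maximum of finitely many translates of $y\mapsto1\wedge(2-n\|y\|_\infty)^+$, with $n$ large, will do. Fix $b\in\cA_t$ and put
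\[
f_t^j:=b+\sum\big(1\wedge2\chi_{\nu,E}(a_{t-1},\omega_t)\big)\,(a_{(\nu,E)}-b),\qquad
s_t^j:=\sum\frac{(2\chi_{\nu,E}(a_{t-1},\omega_t)-1)^+}{1+\diam E}.
\]
Both sums run over the pairs $(\nu,E)$ with $E$ of colour $j$. Each has at most one non-zero term, so $f_t^j$ takes values in $\cA_t$. Together with $a_0:=a_\emptyset$, this defines a network control.

Suppose that $a_{t-1}=a_\nu$ and $D:=D_{\cC_\nu}(\omega_t)<\infty$. The largest score is then at least $1/(1+D)$. The winning score comes from a single pair $(\nu',E)$, for which $\chi_{\nu',E}(a_\nu,\omega_t)>1/2$. Consequently $\nu'=\nu$, $\diam E\leq D$, $\dist(\omega_t,E)\leq\sigma$, and the winning head returns exactly $a_{(\nu,E)}$. Setting $\nu_t:=(\nu,E)$ whenever $\nu_{t-1}=\nu$ and $D<\infty$ therefore defines a $\tau$-tracking with $a_t=a_{\nu_t}$ on $\{\nu_t\neq\dagger\}$.
\end{proof}

Both of our general lower bounds use the following loss. Given points $z_1,\dots,z_n\in X$ and a date $t\geq1$, choose $\sigma>0$ and actions $b_1,\dots,b_n\in\cA_t$ that are more than $2\sigma$ apart. Put
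\begin{equation}\label{eq:g}
g(x,a):=1\wedge\min_{i}\Big(\|x-z_i\|^\alpha+\frac{\|a-b_i\|}{\sigma}\Big).
\end{equation}
The action $b_i$ names the point $z_i$, and the agent has to name a point near her observation. The function $g$ is Lipschitz in $a$, and it is $\alpha$-H\"older in $x$ with constant one.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $h\in(0,1)$, let $N_t(h)$ be the set of $\omega^t$ such that
\[
\max_{\QQ\in\cP_t(\omega^t)}\QQ(Z(\cC))\geq h\qquad\text{for every $K$-system $\cC$ of mesh at most $h$.}
\]
The left-hand side is upper semicontinuous in $\omega^t$, so $N_t(h)$ is closed. By Lemma~\ref{lem:dim}, $N_t(h)\uparrow N_t$ as $h\downarrow0$. In particular, $N_t$ is Borel.

\smallskip
\emph{(a) implies (b).} We prove the following claim for $t=0,\dots,T-1$ by induction. For every $h\in(0,1)$ there are a $K$-tree of depth $t$, whose systems have mesh at most $h$, and some $\tau\in(0,h]$ such that $\capa(\nu_t=\dagger)\leq h$ for every $\tau$-tracking.

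The claim is trivial for $t=0$. Assume it for some $t\leq T-2$, and fix $h$. The closed set $N_t(h/3)$ has capacity zero. Apply Lemma~\ref{lem:cap} to the sets $\{\dist(\cdot,N_t(h/3))\leq1/n\}\cup\{\|\omega^t\|\geq n\}$. This gives a compact set $M\subseteq\Omega^t\setminus N_t(h/3)$ with $\capa(\Omega^t\setminus M)\leq h/3$.

By upper semicontinuity, $M$ is covered by finitely many open sets $G$, each with a $K$-system $\cC_G$ of mesh at most $h/3$ such that
\[
\QQ(Z(\cC_G))<h/3\qquad\text{for all }\omega^t\in G,\ \QQ\in\cP_t(\omega^t).
\]
Choose $h'\leq h/3$ so small that every set of the form $B(z):=\{\omega^t:\|\omega_s-z_s\|\leq2h'\text{ for all }s\leq t\}$ that meets $M$ lies in one $G$. Take the tree of depth $t$ and the number $\tau$ that the claim provides for $h'$. To a node $\nu$ of depth $t$ attach a system $\cC_G$ with $B(z^\nu)\subseteq G$ if $B(z^\nu)$ meets $M$, and the empty system otherwise.

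For every $\tau$-tracking, \eqref{eq:track} gives $\{\nu_t=\nu\}\subseteq B(z^\nu)$. So on $M\cap\{\nu_t\neq\dagger\}$, the conditional probability of $\{\nu_{t+1}=\dagger\}$ given $\omega^t$ is at most $h/3$ under every $\PP\in\mathfrak P$. Hence $\capa(\nu_{t+1}=\dagger)\leq h'+h/3+h/3\leq h$, which proves the claim.

Now apply Lemma~\ref{lem:net} to the tree of depth $T-1$. On $\{\nu_t\neq\dagger\}$, each coordinate of $\omega^t$ is within $2h$ of the corresponding coordinate of $z^{\nu_t}$. Since $r_t$ is uniformly continuous on bounded sets, we obtain for each $n$, as $h\downarrow0$,
\[
\sup_{\PP\in\mathfrak P}\E_\PP[r_t]\leq h+o(1)+2\|\Psi\|_\infty\big(h+\capa(\|\omega^t\|\geq n)\big).
\]
Let $h\downarrow0$ and then $n\to\infty$. Lemmas~\ref{lem:DP} and~\ref{lem:cap} give (b).

\smallskip
\emph{(b) implies (c)}, because $\cV_K^\NN\leq\cV_K\leq\cV$.

\smallskip
\emph{(c) implies (a).} If (a) fails, then $\kappa:=\PP(\omega^t\in N_t(h))>0$ for some $t\leq T-2$, $h\in(0,1)$ and $\PP\in\mathfrak P$. Put $\eta:=\kappa h^2/8$. By Lemma~\ref{lem:cap} there are $z_1,\dots,z_n\in X$ with $\capa(\min_i\|\omega_{t+1}-z_i\|>\eta)\leq\eta$. Let $g$ be given by \eqref{eq:g} for $\alpha=1$ and the date $t+1$. The objective $\Psi:=-g(\omega_{t+1},a_{t+1})$ is Lipschitz, and naming a nearest point shows that $\cV\geq-2\eta$.

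Let $f^1,\dots,f^K:X\to\cA_{t+1}$ be continuous. The non-empty sets
\[
\{x\in X:\|x-z_i\|\leq h/2,\ \|f^j(x)-b_i\|\leq\sigma\},
\]
with colour $j$, form a $K$-system $\cC$ of mesh at most $h$. Outside its cells we have $\min_jg(x,f^j(x))\geq h/2$. By continuity this holds on $Z(\cC)$. Therefore
\[
\max_{\QQ\in\cP_t(\omega^t)}\int\min_jg(x,f^j(x))\,\QQ(\mathrm dx)\geq\frac{h^2}2\qquad\text{for }\omega^t\in N_t(h).
\]
Lemma~\ref{lem:response} yields $\cV_K\leq-\kappa h^2/2=-4\eta<\cV$, so (c) fails.

Finally, all $N_t$ are empty if $K=d+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
By backward induction, $J_t$ and $\Psi_t$ are concave in the actions. So $r_t$ is convex in $a_t$. Let $\eta>0$ and let $M\subseteq\Omega^t$ be compact. Cover $M\times\cA^t$ by finitely many open sets on each of which some constant action has regret less than $\eta$. A partition of unity combines these actions into a continuous rule with regret less than $\eta$. Approximate this rule uniformly by a ReLU network \cite{LLPS} and clip the output to $\cA_t$. The regret can be kept below $2\eta$ on $M\times\cA^t$, and Lemmas~\ref{lem:DP} and~\ref{lem:cap} finish the proof.
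\end{proof}

\subsection{Proofs of Section~\ref{sec:amb}}

\begin{proof}[Proof of Theorem~\ref{thm:wass}]
For each $x\in X$, a ball of positive radius around $\mu$ contains $(1-s)\mu+s\delta_x$ for small $s>0$. So $X$ is the only set that carries the ball, and every set containing the ball has quasi-sure dimension $\dim X$. No subset of $\mathcal M_1(X)$ has a larger one. Hence condition (a) of Theorem~\ref{thm:main} holds if and only if $K>\dim X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
(i) The dominating measure charges only countably many hyperplanes $\{x_i=e\}$. So there is a countable dense set $H\subset\R$ such that the zero-dimensional set $X\cap(\R\setminus H)^d$ has full measure.

(ii) Let $\Theta\subset\R^{n-1}$ with $n\geq2$. Let $f$ be a random polynomial on $\R^d$ of degree at most $n$ with independent standard normal coefficients, and write $\|f\|$ for the norm of its coefficient vector. We claim that almost surely
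\begin{equation}\label{eq:poly}
\PP_\theta(f=0)=0\qquad\text{for all }\theta\in\Theta .
\end{equation}
For distinct points $x_1,\dots,x_n$, polynomial interpolation shows that $(f(x_1),\dots,f(x_n))$ is a non-degenerate Gaussian vector. Its density is bounded, locally uniformly in the points. Let $\chi\geq0$ be Lipschitz with compact support in the open set of $n$-tuples of distinct points. For $\delta\in(0,1)$ put
\[
I_\delta(\theta):=\int\chi(x_1,\dots,x_n)\prod_{i=1}^n\Big(1-\frac{|f(x_i)|}\delta\Big)^+\dd\PP_\theta^{\otimes n}.
\]
Then $\E[I_\delta(\theta)]\leq C\delta^n$. The integrand is Lipschitz with constant $C(1+\|f\|)/\delta$. Since $\theta\mapsto\PP_\theta^{\otimes n}$ is Lipschitz for $d_{W_1}$, a bound of the same form holds for $I_\delta$ as a function of $\theta$. For $\eta\in(0,1)$, the set $\Theta$ has an $\eta\delta$-net with at most $C(\eta\delta)^{1-n}$ points. Thus
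\[
\E\Big[\sup_{\theta}I_\delta(\theta)\Big]\leq C\eta^{1-n}\delta+C\eta.
\]
Let $\delta\downarrow0$ and then $\eta\downarrow0$. It follows that almost surely the integral of $\chi$ over $\{f=0\}^n$ vanishes under all $\PP_\theta^{\otimes n}$. The sets $\{\chi>0\}$ for countably many $\chi$ cover all tuples of distinct points, and these tuples have full measure because $\PP_\theta$ is atomless. This proves \eqref{eq:poly}.

Hence the polynomials satisfying \eqref{eq:poly} contain a countable set $\mathcal F$ that is dense among all polynomials of degree at most $n$. The Borel set $Y:=X\setminus\bigcup_{f\in\mathcal F}\{f=0\}$ carries every $\PP_\theta$. Given $y\in Y$ and $s>0$, choose $f\in\mathcal F$ so close to $\|\cdot-y\|^2-s^2/4$ that $f(y)<0$ and $f>0$ on the sphere of radius $s$ around $y$. Then $\{x\in Y:\|x-y\|<s,\ f(x)<0\}$ is a clopen neighbourhood of $y$ in $Y$. So $\dim Y=0$.

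The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rates}}

Rescaling $X$ and $\Psi$ only changes the constants, so we assume $X=[0,1]^d$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. The radius $\eps$ is assumed to be small. We write $|F|$ for Lebesgue measure and $F^\delta:=\{x\in X:\dist(x,F)\leq\delta\}$. A number is \emph{dyadic} if it equals $2^{-n}$ for some $n\in\N_0$. For $0<\eps\leq s$ and $k\geq0$, put
\begin{equation}\label{eq:delta}
\delta=\delta_k(\eps,s):=\eps^{\frac q{q+k}}s^{\frac k{q+k}}\in[\eps,s],\qquad\text{so that}\qquad\Big(\frac\delta s\Big)^k=\Big(\frac\eps\delta\Big)^q=\Big(\frac\eps s\Big)^{\beta_k}.
\end{equation}

The first lemma reduces the loss of a control to its regret in the reference model.

\begin{lem}\label{lem:ref}
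Let Assumption~\ref{asu:W} and \eqref{eq:holder} hold. Then $\widehat r_t$ is $\alpha$-H\"older in the path with constant $C$. Moreover $|\cV-\widehat\cV|\leq C\eps^\alpha$, and every control satisfies
\[
\big|\cV-v(\ab)-\mathcal R(\ab)\big|\leq C\eps^\alpha,\qquad\text{where }\ \mathcal R(\ab):=\sup_{\PP\in\mathfrak P}\sum_{t=0}^{T-1}\E_\PP[\widehat r_t].
\]
\end{lem}

\begin{proof}
By Jensen's inequality, the integrals of an $\alpha$-H\"older function with constant $L$ under $\mu$ and $\mu'$ differ by at most $L\,d_{W_1}(\mu,\mu')^\alpha$. Backward induction shows that $\widehat J_t$ and $\widehat\Psi_t$ satisfy the analogue of \eqref{eq:holder} with constant $(1+\Lambda^\alpha)^{T-t}$. The same inequality gives $|\E_\PP[\widehat\Psi_{t+1}]-\E_\PP[\widehat J_t]|\leq C\eps^\alpha$ for $\PP\in\mathfrak P$. Inserting $\widehat J_t=\widehat\Psi_t-\widehat r_t$ and summing, we get $|v(\ab)-\widehat\cV+\mathcal R(\ab)|\leq C\eps^\alpha$. Since $\min_\ab\mathcal R(\ab)=0$ by Lemma~\ref{lem:DP}, both estimates follow.
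\end{proof}

\subsubsection{The upper bound in Theorem~\ref{thm:rates}}

We need a single $K$-system that works at many scales at once.

\begin{lem}\label{lem:paint}
Let $1\leq K\leq d$, let $R$ be dyadic, and let $N\in\N_0$ and $\delta_*>0$. Put $s_n:=2^{-n}R$. There is a $K$-system $\cC$ of mesh at most $\sqrt d\,R$ such that, for all $\delta\geq\delta_*$ and $n=0,\dots,N$,
\[
\big|\{D_\cC>\sqrt d\,s_n\}^\delta\big|\leq C\Big(\frac\delta{s_n}\Big)^{K-1},\qquad\big|\{D_\cC=\infty\}^\delta\big|\leq C\Big(\frac\delta R\Big)^{K}.
\]
The constant $C$ depends only on $d$.
\end{lem}

\begin{proof}
In this proof, distances refer to the maximum norm, while diameters remain Euclidean. We paint $\R^d$ with closed $\Z^d$-periodic layers $A_i$, where later layers hide earlier ones. The indices $i=(n,l)\in\{0,\dots,N\}\times\{1,\dots,K\}$ are ordered lexicographically. We call $n$ the \emph{round} and $l$ the \emph{colour} of layer $i$.

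\smallskip
\emph{Step 1: the layers.} For $H\subset\R$, let $W(H)$ be the set of points of $\R^d$ with at least one coordinate in $H$. Choose pairwise disjoint sets $L_i=o_i+s_n\Z$, $i=(n,l)$. For $j<i$, the part of layer $j$ that is visible just before step $i$ is
\[
V_j^i:=\overline{A_j\setminus\textstyle\bigcup_{j<j'<i}A_{j'}}.
\]
With a small $\tau_i>0$ to be chosen, define recursively
\[
O_i:=W(L_i)\cup\bigcup\{V_j^i:j<i,\ j\text{ has the colour of }i\},\qquad A_i:=\{x:\dist(x,O_i)\geq\tau_i\},
\]
and $H_i:=\big(L_i\cup\bigcup_{j<i}H_j\big)+\{-\tau_i,\tau_i\}$. The sets $H_i$ are $1$-periodic and locally finite.

Call a set \emph{$H$-cubical} if it is a union of products whose factors are points of $H$ or components of $\R\setminus H$. This property is preserved by Boolean operations, by closure, and by enlarging the locally finite set $H$. The open $\tau$-neighbourhood of an $H$-cubical set is $(H+\{-\tau,\tau\})$-cubical. By induction, $A_i$ is $H_i$-cubical. Hence
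\begin{equation}\label{eq:bdry}
\partial A_i\subseteq W(H_i).
\end{equation}
For all sufficiently small $\tau_i$, the set $H_i$ is disjoint from all $L_j$ and from all earlier $H_j$. We choose the $\tau_i$ successively such that this holds and $\sum_i\tau_i\leq\delta_*$. One more smallness condition is imposed in Step~3.

\smallskip
\emph{Step 2: the cells.} Let $V_j:=\overline{A_j\setminus\bigcup_{j'>j}A_{j'}}$. The cells from layer $j$ are the non-empty intersections of $V_j\cap X$ with the open cubes that form $\R^d\setminus W(L_j)$. They receive the colour of $j$. They are compact and finite in number, because $A_j$ keeps a positive distance from $W(L_j)$.

Cells from one layer are disjoint. If $j<i$ have the same colour, then $V_j\subseteq V^i_j\subseteq O_i$ and $V_i\subseteq A_i$ are disjoint. So the cells form a $K$-system $\cC$ of mesh at most $\sqrt d\,R$. A point of $X$ that is painted in round $n$ lies in a cell from the last layer containing it. It therefore satisfies $D_\cC\leq\sqrt d\,s_n$.

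\smallskip
\emph{Step 3: the points that are not painted in round $n$.} Let $i_0:=(n,1)$ and
\[
\widetilde O_l:=W(L_{(n,l)})\cup\bigcup\{V_j^{i_0}:j<i_0,\ j\text{ has colour }l\}.
\]
These closed periodic sets are determined before round $n$ starts. Since visible parts only shrink, $O_{(n,l)}\subseteq\widetilde O_l$. A point that is not painted in round $n$ is thus within $\tau_{(n,l)}$ of $\widetilde O_l$ for every $l$. By compactness modulo $\Z^d$, we can choose the $\tau_{(n,l)}$ so small that each such point is within $\delta_*$ of some $y\in\bigcap_l\widetilde O_l$.

Consider such a $y$. Let $m$ be the number of colours $l$ with $y\notin W(L_{(n,l)})$. Then $y$ lies in $V^{i_0}_{j_1},\dots,V^{i_0}_{j_m}$ for some layers $j_1<\dots<j_m<i_0$. In particular, $y$ belongs to $A_{j_2},\dots,A_{j_m}$. As an element of $V_{j_1}^{i_0}$, it is a limit of points outside these sets. So it lies on their boundaries.

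Now use \eqref{eq:bdry} and the pairwise disjointness of all the sets $H_j$ and $L_j$. They show that at least $(K-m)+(m-1)^+\geq K-1$ different coordinates of $y$ belong to $\bigcup_lL_{(n,l)}\cup\bigcup_{j<i_0}H_j$. If $n=0$, then $m=0$ and there are $K$ such coordinates.

Each of these coordinates is within $\delta_*$ of $\overline L_n:=\bigcup_{n'\leq n}\bigcup_lL_{(n',l)}$, a set with at most $2K/s_n$ points per period. Let $\delta\geq\delta_*$. A point within $\delta$ of the set not painted in round $n$ then has $K-1$ coordinates within $3\delta$ of $\overline L_n$. Such points of $X$ have measure at most $2^d(12K\delta/s_n)^{K-1}$. For $n=0$ the same holds with $K$ in place of $K-1$. Together with Step~2, this proves both estimates.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rates}]
Put $k:=K-1$. If $\beta_k<\alpha$, let $R$ be the smallest dyadic number that is at least $\eps^{(\beta_K-\beta_k)/(\alpha+\beta_K-\beta_k)}$. Then $R\geq\eps$ and
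\begin{equation}\label{eq:R}
(\eps/R)^{\beta_K}\asymp R^\alpha(\eps/R)^{\beta_k}\asymp\Gamma_K(\eps).
\end{equation}
If $\beta_k\geq\alpha$, let $R:=1$. Choose $N$ with $\eps\leq s_N<2\eps$. Put $\eps':=\eps N^{-1/q}$ if $\beta_k=\alpha$, and $\eps':=\eps$ otherwise. Let $\cC$ be given by Lemma~\ref{lem:paint} with $\delta_*=\eps'$, and write $D:=D_\cC$. We claim that
\begin{equation}\label{eq:onestep}
\int1\wedge D^\alpha\dd\QQ\leq C\,\Gamma_K(\eps)\qquad\text{for all }t\leq T-2,\ \omega^t\in\Omega^t,\ \QQ\in\cP_t(\omega^t).
\end{equation}

Take $\xi\sim\widehat\PP_t(\omega^t)$ and $\zeta\sim\QQ$ with $\E\|\xi-\zeta\|^q\leq(\Lambda\eps)^q$. For Borel $F\subseteq X$ and $\delta>0$,
\begin{equation}\label{eq:markov}
\QQ(F)\leq\Lambda|F^\delta|+\delta^{-q}\,\E\big[\|\xi-\zeta\|^q\,\mathbf 1_{\{\zeta\in F\}}\big].
\end{equation}
The choice $\delta=\delta_K(\eps,R)$ gives $\QQ(D=\infty)\leq C(\eps/R)^{\beta_K}\leq C\Gamma_K(\eps)$.

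For $n=1,\dots,N$ let $G_n:=\{\sqrt d\,s_n<D\leq\sqrt d\,s_{n-1}\}$, and let $e_n$ be the expectation in \eqref{eq:markov} for $F=G_n$. The $G_n$ are disjoint, so $\sum_ne_n\leq(\Lambda\eps)^q$. The choice $\delta=\delta_k(\eps',s_n)$ gives
\[
\sum_{n=1}^Ns_n^\alpha\,\QQ(G_n)\leq\sum_{n=1}^Ns_n^\alpha\Big(\frac{\eps'}{s_n}\Big)^{\beta_k}\Big(C+\frac{e_n}{(\eps')^q}\Big).
\]
If $\beta_k\neq\alpha$, the last factor is bounded and the sum is geometric. It is at most $CR^\alpha(\eps/R)^{\beta_k}$ for $\beta_k<\alpha$, and at most $C\eps^\alpha$ for $\beta_k>\alpha$. If $\beta_k=\alpha$, it is at most $CN(\eps')^\alpha=C\eps^\alpha N^{1-\alpha/q}$. Outside $\{D=\infty\}$ and the $G_n$ we have $D\leq2\sqrt d\,\eps$. Since $\eps^\alpha\leq C\Gamma_K(\eps)$, this proves \eqref{eq:onestep}.

Let $\Psi\in\mathcal H^\alpha$. Apply Lemma~\ref{lem:net} to the reference model, with $\tau=\eps$ and the tree that has the system $\cC$ at every node. We always have $\widehat r_t\leq1$. If $D(\omega_s)<\infty$ for all $s\leq t$, then $\nu_t\neq\dagger$, and \eqref{eq:track} and Lemma~\ref{lem:ref} give $\widehat r_t\leq\eps+C\sum_{s\leq t}(D(\omega_s)+\eps)^\alpha$. In all cases,
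\[
\widehat r_t\leq C\eps^\alpha+C\sum_{s=1}^t1\wedge D(\omega_s)^\alpha .
\]
By \eqref{eq:onestep}, $\mathcal R(\ab)\leq C\Gamma_K(\eps)$. Lemma~\ref{lem:ref} completes the proof.
\end{proof}

\subsubsection{The lower bound in Theorem~\ref{thm:rates}}

The next lemma shows that, at each scale, one of the two kinds of exceptional set in Lemma~\ref{lem:paint} must occur.

\begin{lem}\label{lem:alt}
Let $1\leq K\leq d$, let $g$ be given by \eqref{eq:g}, and let $f^1,\dots,f^K:X\to\cA_t$ be continuous. Put
\[
\phi(x):=\min_jg(x,f^j(x)),\qquad Z:=\{\phi=1\},\qquad F_s:=\big\{\phi\geq(s/(4K))^\alpha\big\}.
\]
There is $c>0$, depending only on $d$, such that for every dyadic $s$ at least one of the following holds:
\begin{itemize}
\item[(A$_s$)] $|Z^\delta|\geq c\,(\delta/s)^K$ for all $\delta\in(0,s]$;
\item[(B$_s$)] $|F_s^\delta|\geq c\,(\delta/s)^{K-1}$ for all $\delta\in(0,s]$.
\end{itemize}
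\end{lem}

\begin{proof}
Divide $[0,1]^K$ into $s^{-K}$ closed cubes $I'$ of side $s$. Consider the $K$-dimensional cubes $I=I'\times\{y\}$ with $y\in[0,1]^{d-K}$. If $I$ meets $Z$, then $I\cap Z^\delta$ has $K$-dimensional measure at least $c\delta^K$. We show that otherwise $I\cap F_s^\delta$ has $K$-dimensional measure at least $cs\delta^{K-1}$. One of these two cases occurs for at least half of the pairs $(I',y)$, so the lemma then follows from Fubini's theorem.

Suppose that $I\cap Z=\emptyset$, and put $w_j(x):=\max_i(\sigma-\|f^j(x)-b_i\|)^+$. If $w_j(x)=0$, then $g(x,f^j(x))=1$. So the $w_j$ have no common zero in $I$, and
\[
\pi:=(w_1,\dots,w_K)\big/\textstyle\sum_jw_j
\]
maps $I$ continuously into a simplex of dimension $K-1$.

There is a compact connected set $\Sigma\subseteq I$ that meets two opposite faces of $I$ and on which $\pi$ is constant. To see this, use (D3) to cover the simplex with multiplicity at most $K$ by open sets of diameter less than $1/n$. The components of their preimages form an open cover of $I$ with multiplicity at most $K$. By (D4), applied to a finite subcover, one component meets two opposite faces. As $n\to\infty$, the closures of these components converge along a subsequence in the Hausdorff metric. The limit is the required set $\Sigma$.

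If $\pi_j=0$ on $\Sigma$, then $g(x,f^j(x))=1$ on $\Sigma$. If $\pi_j>0$ on $\Sigma$, then the connected set $f^j(\Sigma)$ lies in one of the disjoint open balls of radius $\sigma$ around the $b_i$, say around $b_{i(j)}$. Hence
\[
\phi(x)\geq1\wedge\min_{j:\,\pi_j>0}\|x-z_{i(j)}\|^\alpha\qquad\text{for }x\in\Sigma .
\]
Let the two faces be orthogonal to the $l$-th axis. On $\Sigma$, the coordinate $x_l$ takes every value in an interval of length $s$. Discard the values within $s/(4K)$ of the $l$-th coordinates of the at most $K$ points $z_{i(j)}$. A set of length at least $s/2$ remains. For each remaining value, the corresponding slice of $I$ contains a point of $F_s$. So this slice meets $F_s^\delta$ in a set of $(K-1)$-dimensional measure at least $c\delta^{K-1}$; for $K=1$ we use counting measure. Integration over $x_l$ gives the claim.
\end{proof}

\begin{lem}\label{lem:move}
Let $\mu\in\mathcal M_1(X)$ have a density of at least $1/\Lambda$, and let $k\geq0$ and $\eps\leq s\leq1$. Let $F\subseteq X$ be closed with $|F^\delta|\geq c_0(\delta/s)^k$ for all $\delta\in(0,s]$, where $0<c_0\leq1$. Then some $\QQ\in\cB_\eps^{(q)}(\mu)$ satisfies $\QQ(F)\geq c_0\Lambda^{-1}(\eps/s)^{\beta_k}$.
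\end{lem}

\begin{proof}
Take $\delta=\delta_k(\eps,s)$. Choose a Borel subset of $F^\delta$ with $\mu$-mass $c_0\Lambda^{-1}(\eps/s)^{\beta_k}$, and move it to $F$ by a Borel nearest-point map. By \eqref{eq:delta}, the $q$-th power of the transport distance is at most $(\eps/s)^{\beta_k}\delta^q=\eps^q$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rates}]
Let the $z_i$ form an $\eta$-net of $X$, and let $g$ be given by \eqref{eq:g} for the date $1$. Then $\Psi:=-g(\omega_1,a_1)$ belongs to $\mathcal H^\alpha$, and $\cV\geq-\eta^\alpha$. Given a control with $K$ heads, define $\phi$ as in Lemma~\ref{lem:alt} with $f^j:=f_1^j(\cdot,a_0)$. Then
\[
-v(\ab)\geq\Phi:=\sup\Big\{\int\phi\dd\QQ:\QQ\in\cB_\eps^{(q)}(\widehat\PP_0)\Big\}.
\]
It suffices to prove $\Phi\geq c\,\Gamma_K(\eps)$ with $c$ independent of the net and of the control, since we can then take $\eta$ small.

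Put $k:=K-1$. By Lemmas~\ref{lem:alt} and~\ref{lem:move}, for every dyadic $s\geq\eps$,
\[
\Phi\geq c\,(\eps/s)^{\beta_K}\ \text{ under (A$_s$)},\qquad\Phi\geq c\,s^\alpha(\eps/s)^{\beta_k}\ \text{ under (B$_s$)}.
\]
If $\beta_k<\alpha$, take $s=R$ and use \eqref{eq:R}. If $\beta_k>\alpha$, take $s\in[\eps,2\eps)$.

Now let $\beta_k=\alpha$. Consider the dyadic $s$ with $\eps\leq s\leq\eps^{1-\alpha/(2\beta_K)}$. Their number $N$ is of order $|\log\eps|$. If (A$_s$) holds for one of them, then $\Phi\geq c\eps^{\alpha/2}\geq c\,\Gamma_K(\eps)$. Otherwise (B$_s$) holds for all of them, and we split the transport budget between these scales. Put $\eps':=\eps N^{-1/q}$ and $\delta(s):=\delta_k(\eps',s)$. For some $c_0\in(0,1]$,
\[
\widehat\PP_0\big(F_s^{\delta(s)}\big)\geq c_0(\eps'/s)^\alpha .
\]
Put $m_s:=c_0(1-2^{-\alpha})(\eps'/s)^\alpha$, so that $\sum_{s'\geq s}m_{s'}\leq c_0(\eps'/s)^\alpha$. Since $\widehat\PP_0$ is atomless, we can choose disjoint Borel sets $G_s\subseteq F_s^{\delta(s)}$ of mass $m_s$, beginning with the largest $s$. Move each $G_s$ to $F_s$ by a nearest-point map. By \eqref{eq:delta}, the cost is at most $\sum_sm_s\delta(s)^q\leq N(\eps')^q=\eps^q$. Hence
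\[
\Phi\geq c\sum_ss^\alpha m_s\geq cN(\eps')^\alpha=c\,\eps^\alpha N^{1-\alpha/q}.\qedhere
\]
\end{proof}

\subsubsection{The loss in a fixed problem}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
Here the constants may depend on $\Psi$ and on the reference kernels. Note that $\beta_1=q/(q+1)$.

\smallskip
\emph{Step 1.} Let $g$ have a switch. We show that there is $c>0$ with
\begin{equation}\label{eq:local}
\sup_{\QQ\in\cB_\eps^{(q)}(\mu)}\int\widetilde g(x,f(x))\,\QQ(\mathrm dx)\geq c\,\eps^{\beta_1}
\end{equation}
for all $\eps\leq1$, all continuous $f$, all $\mu$ with density at least $1/\Lambda$, and all continuous $\widetilde g\geq0$ in a uniform neighbourhood of $g$.

By compactness there are $b>0$, a uniform neighbourhood of $g$, and small disjoint balls $B_-$ and $B_+=B_-+e$ in $B$ such that every $\widetilde g$ in the neighbourhood is at least $b$ on
\[
\big(B\times\{\psi=0\}\big)\cup\big(B_+\times\{\psi\leq0\}\big)\cup\big(B_-\times\{\psi\geq0\}\big).
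\]
Let $G:=\{x\in B_-:\psi(f(x))<0<\psi(f(x+e))\}$. If $|G|\leq|B_-|/2$, the integral in \eqref{eq:local} is at least $b|B_-|/(2\Lambda)$ for $\QQ=\mu$. Otherwise the orthogonal projection of $G$ along $e$ has $(d-1)$-dimensional measure at least $c$. For $x\in G$, the segment from $x$ to $x+e$ meets the closed set $F:=\{y\in B:\psi(f(y))=0\}$. By Fubini's theorem, $|F^\delta|\geq c\delta$ for $\delta\leq1$. Lemma~\ref{lem:move} with $k=s=1$ gives \eqref{eq:local}.

\smallskip
\emph{Step 2.} By inner regularity we may assume that $M$ is compact. The set $O$ of $(\omega^t,a^{t+1})\in M\times\cA^{t+1}$ with $\sum_{s\leq t}\widehat r_s=0$ is then compact. The function \eqref{eq:section} depends continuously on $(\omega^t,a^{t+1})$ in the uniform norm. So it satisfies \eqref{eq:local}, with a single constant, for all $(\omega^t,a^{t+1})$ in an open neighbourhood of $O$. On the rest of $M\times\cA^{t+1}$ we have $\sum_{s\leq t}\widehat r_s\geq c$, by compactness.

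Apply Lemma~\ref{lem:response} with $\PP=\widehat\PP$ and $g=\widehat r_{t+1}$. It gives $\mathcal R(\ab)\geq c\,\widehat\PP(\omega^t\in M)\,\eps^{\beta_1}$ for every control with one head. On the other hand, $\mathcal R(\widehat\ab)=0$. Since $\alpha>\beta_1$, all assertions follow from Lemma~\ref{lem:ref}.
\end{proof}

\subsection{Proof of Section~\ref{sec:hedge}}

\begin{proof}[Proof of Proposition~\ref{prop:hedge}]
Assumption~\ref{asu:W} holds with $q=1$, and $\Psi$ satisfies \eqref{eq:holder} with $\alpha=\mathfrak a$ up to a constant factor. The last two assertions follow from Lemma~\ref{lem:ref} and Theorem~\ref{thm:main}. Since $\mathfrak a>1/2$, Lemma~\ref{lem:ref} also shows that it suffices to prove
\begin{equation}\label{eq:goal}
\inf_{\ab\text{ continuous}}\mathcal R(\ab)=(2+o(1))\,b(d_0^*)\sqrt{\rho(0)\eps},\qquad b(d_0):=\mathfrak b\,(1-2^{\mathfrak a-1})(u/2-d_0)^{\mathfrak a}.
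\end{equation}

For $\omega_1=x$, let $c_\pm(x):=((1+x)(1\pm u)-1)^+$ be the two reference payoffs, and put
\[
e(x):=d_0+\Delta_0x-\frac{c_+(x)+c_-(x)}2,\qquad y:=\Delta_1(1+x)u-\frac{c_+(x)-c_-(x)}2 .
\]
Then
\[
-\widehat J_1=p(x)\,U(e(x)+y)+(1-p(x))\,U(e(x)-y).
\]
We have $|e|\leq5\bar x$, so all $y$ with $|y|\leq|e|$ are admissible. The right-hand side is strictly concave in $y$ on $[-|e|,|e|]$, and it increases strictly as $y$ moves away from this interval. Its values at $y=-e$ and $y=e$ are $(1-p)U(2e)$ and $p\,U(2e)$. So its unique minimizer is $y=-e(x)$ for $x>0$ and $y=e(x)$ for $x<0$.

Moreover $e(0)=d_0-u/2\leq\overline B-u/2<0$. At $x=0$, the regret $\widehat r_1$ is concave and even in $y$ on $[-|e|,|e|]$. Its maximum there is attained at $y=0$ and equals $U(e)-U(2e)/2=b(d_0)$.

\smallskip
\emph{Upper bound.} Take a maximizer $(d_0^*,\Delta_0^*)$ of $\widehat J_0$ and the continuous hedge given by
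\[
y(x)=-e(x)\max\{-1,\min\{1,x/\eps\}\}.
\]
Its regret vanishes outside $I:=[-\eps,\eps]$ and is at most $b(d_0^*)+o(1)$ on $I$. Let $\delta:=\sqrt{\eps/\rho(0)}$. Integrating the $\delta^{-1}$-Lipschitz function $(1-\dist(\cdot,I)/\delta)^+$ shows that, uniformly in $\QQ\in\cP_0$,
\[
\QQ(I)\leq(\rho(0)+o(1))(\delta+2\eps)+\eps/\delta=(2+o(1))\sqrt{\rho(0)\eps}.
\]
This gives the upper bound in \eqref{eq:goal}.

\smallskip
\emph{Lower bound.} Let $\eps_n\downarrow0$, and take continuous controls that are within $\eps_n$ of the infimum in \eqref{eq:goal}. Write $y_n(\cdot)$ for their second-period hedges. By the upper bound, $\widehat r_0+\E_{\widehat\PP}[\widehat r_1]\to0$ along these controls. After passing to a subsequence, their initial actions converge to a maximizer $(d_0,\Delta_0)$ of $\widehat J_0$. In particular, $b(d_0)\geq b(d_0^*)$.

Fix a small $\eta>0$, so that $e<0$ on $[-\eta,\eta]$ for all initial actions. By uniqueness of the minimizer and compactness, $\widehat r_1$ is bounded away from zero on $\{x\in[\eta/2,\eta],\ y\leq0\}$ and on $\{x\in[-\eta,-\eta/2],\ y\geq0\}$. So $y_n$ takes both signs on $[-\eta,\eta]$ for large $n$. As $\eta$ is arbitrary, there are $x_n\to0$ with $y_n(x_n)=0$. The regret at $x_n$ tends to $b(d_0)$.

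Move the $\widehat\PP_0$-mass of $[x_n-\delta_n,x_n+\delta_n]$ to $x_n$, with $\delta_n$ chosen such that the cost is $\eps_n$. Then $\eps_n=(\rho(0)+o(1))\delta_n^2$, and the mass at $x_n$ is $(2+o(1))\sqrt{\rho(0)\eps_n}$. This gives the lower bound along the subsequence. Since $(\eps_n)$ was arbitrary, \eqref{eq:goal} follows.
\end{proof}

\end{document}
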